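\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Asymptotically sharp reverse isoperimetric inequalities\\ for parallel sets in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest possible surface area of an $r$-parallel set in $\R^d$, that is, of an arbitrary union of Euclidean balls of radius $r$, as $d\to\infty$. For $r=o(d^{3/4})$ we prove that such a set of Gaussian measure $v$ has Gaussian surface area at most $\frac dr\big((1-v)\ln\frac1{1-v}+o(1)\big)$. Balls centred at a Poisson process attain this bound asymptotically. The same holds for every probability measure with a $C^1$ density $f$ such that $\int|\nabla f|=o(d/r)$, and, for all $r$, for the surface area per unit volume of a stationary set.

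We also find the maximal Gaussian surface area of an $r$-parallel set up to a factor $1+o(1)$, uniformly in $r>0$. It is asymptotic to $d/(er)$ for $r\ll d^{3/4}$ and to $c_0d^{1/4}$, $c_0\approx0.3126$, for $r\gg d^{3/4}$. An explicit formula describes the transition.
\end{abstract}

\vspace{0.5cm}

\noindent 2020 \emph{Mathematics Subject Classification}: Primary 52A40; Secondary 60G15, 60D05.

\section{Introduction}

Let $B_2^d$ be the closed Euclidean unit ball. Given $A\subset\R^d$ and $r>0$ we put $A_r=A+rB_2^d$ and call such sets $r$-parallel. For an absolutely continuous measure $\mu$, the upper surface area of $A_r$ is
\[
 \mu^+(\partial A_r)=\limsup_{\e\to0^+}\frac{\mu(A_{r+\e})-\mu(A_r)}{\e}.
\]
For the Lebesgue measure we write $|A_r|$ and $|\partial A_r|_+$. The standard Gaussian measure is denoted by $\gamma_d$, and
\[
 \Gamma(d,r)=\sup_{A\subset\R^d}\gamma_d^+(\partial A_r).
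\]

Jog \cite{J20} bounded $|\partial A_r|_+/|A_r|$ and $\Gamma(d,r)$ with constants exponential in $d$. Nayar \cite{Nay21} proved the sharp inequality $|\partial A_r|_+\le\frac dr|A_r|$, using the monotonicity of $|A_r|/r^d$ (see \cite{K51,S76,FM14}). He deduced that
\begin{equation}\label{eq:nayar}
 \Gamma(d,r)\le18d\max(\sqrt d,r^{-1}),
\end{equation}
and noted that complements of convex sets give a lower bound of order $d^{1/4}$.

Nayar's Euclidean inequality is an equality for disjoint balls. In high dimension disjoint balls of equal radius fill an exponentially small part of the space, so they say little about parallel sets occupying a fixed proportion $v$ of it. Independently placed balls occupy any prescribed proportion, and their expected surface area is $\frac drI(v)$, where
\[
 I(v)=(1-v)\ln\frac1{1-v},\qquad I(1)=0 .
\]
Our first theorem says that asymptotically nothing does better. No assumption is made on the set $A$ or on the number of its points.

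\begin{thm}\label{thm:1}
Let $d\to\infty$. Suppose that the radii $r=r(d)>0$ and the probability measures $\mu=\mu_d$ on $\R^d$ satisfy one of the following conditions:
\begin{itemize}
\item[{\rm(G)}] $\mu=\gamma_d$ and $r=o(d^{3/4})$;
\item[{\rm(S)}] $\mu$ has a $C^1$ density $f$ and $\int|\nabla f|=o(d/r)$.
\end{itemize}
Then, uniformly in $A\subset\R^d$, we have
\begin{equation}\label{eq:profile}
 \mu^+(\partial A_r)\le\frac dr\Big(I(\mu(A_r))+o(1)\Big)
\end{equation}
and, for every fixed $t\ge0$,
\begin{equation}\label{eq:power}
 1-\mu(A_{re^{t/d}})\ge\big(1-\mu(A_r)\big)^{e^t}-o(1).
\end{equation}
If $v\in(0,1)$ is fixed and $A$ is a Poisson process of intensity $|rB_2^d|^{-1}\ln\frac1{1-v}$, then $\mu(A_r)\to v$ and $\frac rd\,\mu^+(\partial A_r)\to I(v)$ in probability.
\end{thm}

Here is the Euclidean form of \eqref{eq:profile}. It applies in particular to a periodic set shifted at random, in which case the left hand side is the surface area of $A_r$ per unit volume.

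\begin{cor}\label{cor:stat}
There is a sequence $\e_d\to0$ with the following property. If $A$ is a random closed subset of $\R^d$ with translation invariant law and $v(r)=\Pp(0\in A_r)$, then for all $r>0$
\[
 \limsup_{\e\to0^+}\frac{v(r+\e)-v(r)}\e\le\frac dr\big(I(v(r))+\e_d\big).
\]
For a homogeneous Poisson process the left hand side equals $\frac drI(v(r))$.
\end{cor}

Since $I(v)<v$ on $(0,1]$, this improves the bound $\frac drv$ at every fixed volume fraction, once $d$ is large. Because of the additive error it does not replace that bound for very small $v$.

The maximum of $I$ is $1/e$, so Theorem \ref{thm:1} gives $\Gamma(d,1)\sim d/e$. When $r$ is of order $d^{3/4}$ or larger, the fluctuations of the norm of a Gaussian vector begin to matter, and it becomes better to place the centres on a large sphere. Let $G$ be a standard Gaussian variable and put
\[
 p(y)=e^{y-e^y},\qquad \Theta(\sigma)=\max_{c\in\R}\E\,p(c+\sigma G),\quad\sigma\ge0 .
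\]
Note that $\Theta(0)=1/e$ and $\Theta(\sigma)\le\min(1/e,1/\sigma)$.

\begin{thm}\label{thm:2}
As $d\to\infty$ we have $\Gamma(d,r)=(1+o(1))\,\Pi(d,r)$ uniformly in $r>0$, where
\[
 \Pi(d,r)=\max_{\sigma\ge0}\left(\frac d{2r}+\sqrt{\frac{d^2}{4r^2}+\sigma\sqrt{2d}}\right)\Theta(\sigma).
\]
\end{thm}

Put $c_0=2^{1/4}\max_\sigma\sqrt\sigma\,\Theta(\sigma)$; numerically $c_0\approx0.3126$. Then
\begin{equation}\label{eq:Pi}
 \max\Big(\frac d{er},\,c_0d^{1/4}\Big)\le\Pi(d,r)\le\frac d{er}+c_0d^{1/4}.
\end{equation}
Moreover $\Theta(\sigma)=1/e-O(\sigma^2)$, so $\frac rd\Pi(d,r)$ is a constant strictly larger than $1/e$ when $r$ is a fixed multiple of $d^{3/4}$. Hence the range of $r$ in (G) cannot be enlarged.

The limit $r\to\infty$ corresponds to the reverse Gaussian isoperimetric problem for convex sets. There Ball \cite{B93} proved the upper bound $4d^{1/4}$, and Nazarov \cite{N03} constructed random polytopes with Gaussian surface area at least $(e^{-5/4}-o(1))d^{1/4}$; see also \cite{NP25}. Rai\v c \cite{R19} lowered the upper constant to $0.59$, and Ivanisvili and Xie \cite{IX26} raised the lower one by tuning Nazarov's construction. The lower bound in the next statement comes from the same construction, and the matching upper bound is a special case of Theorem \ref{thm:2}.

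\begin{cor}\label{cor:convex}
As $d\to\infty$, the supremum of the Gaussian surface area over open convex subsets of $\R^d$ equals $(c_0+o(1))d^{1/4}$.
\end{cor}

Let us describe the proofs. Seen through a small Gaussian window, the complement of $A_r$ is a convex polyhedron with distant facets. We bound the surface area of such a polyhedron by the entropy produced along the heat flow (Proposition \ref{prop:key}). This step is modelled on the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ99} and its use in bounding the sensitivity of Boolean formulas \cite{ST13}. It requires that normals at nearby points rarely form obtuse angles (Lemma \ref{lem:pos}). That statement resembles Talagrand's positivity principle for spin glasses (see \cite{P07}), but we cannot afford the perturbation on which the latter rests, and we use a comparison inequality instead (Lemma \ref{lem:comp}). For Theorem \ref{thm:2} we also solve a variational problem in the radial variable (Proposition \ref{prop:var}). The arguments use compactness, and we claim no rates of convergence.

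\section{Proofs}

We write $\gamma=\gamma_d$ and $x_\pm=\max(\pm x,0)$. The density and the distribution function of $G$ are $\varphi$ and $\Phi$. The function $\psi=\varphi/\Phi$ is decreasing. Standard Gaussian vectors $X,X'$ are said to have correlation $\varrho$ if $X'=\varrho X+\sqrt{1-\varrho^2}Z$ with $Z$ standard Gaussian and independent of $X$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability.

\subsection{Polyhedra}

By a polyhedron we mean a set $K=\{x:\scal x{n_a}\le h_a\text{ for all }a\}$, where $(n_a)$ is a finite family of unit vectors, no two of them parallel, and $h_a\in\R$. Let $s_a$ be the integral of the Gaussian density over the facet $K\cap\{\scal x{n_a}=h_a\}$. Then $\gamma(K)$ is a $C^1$ function of $(h_a)$, with partial derivatives $s_a$. Put
\[
 M(x)=\max_a\big(\scal x{n_a}-h_a\big),\qquad e_a(x)=M(x)-\scal x{n_a}+h_a\ge0 .
\]
Let $a(x)$ be the maximizing index, which is unique for almost every $x$, and let $V(x)=n_{a(x)}$. In this subsection $X$ is a standard Gaussian vector. Part (a) of the first lemma is due to Nazarov \cite{N03}.

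\begin{lem}\label{lem:basic}
For every polyhedron and every index $a$ we have
\begin{itemize}
\item[{\rm(a)}] $s_a\le(1+(h_a)_+)\,\Pp(a(X)=a)$,
\item[{\rm(b)}] $|\sum_bs_bn_b|\le1$,
\item[{\rm(c)}] $\sum_bs_b\scal{n_a}{n_b}_+\ge\psi(h_a)\gamma(K)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) If $x$ lies in the facet $a$ and $s>0$, then $a(x+sn_a)=a$. These points form a set of measure $s_a\int_0^\infty e^{-sh_a-s^2/2}\dd s\ge s_a/(1+(h_a)_+)$.

(b) For a unit vector $w$, differentiating $\gamma(K+sw)$ at $s=0$ gives $\sum_bs_b\scal{n_b}w=-\E\scal Xw\1_K(X)$.

(c) We may assume $\gamma(K)>0$. For $z$ in the projection of $K$ onto $n_a^\perp$ let $\beta(z)\le h_a$ be the largest number with $z+\beta(z)n_a\in K$. Projecting the facets with $\scal{n_a}{n_b}>0$, we see that the left hand side equals
\[
 \int\varphi(\beta)\,\dd\gamma_{d-1}\ge\psi(h_a)\int\Phi(\beta)\,\dd\gamma_{d-1}\ge\psi(h_a)\gamma(K).\qedhere
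\]
\end{proof}

For $\lambda>0$ define
\[
 D_\lambda(x,x')=\max_{a,b}\Big(-\scal{n_a}{n_b}-\frac{e_a(x)+e_b(x')}\lambda\Big).
\]

\begin{lem}\label{lem:comp}
If $X,X'$ have correlation $\varrho\in[0,1]$, then $\E D_\lambda(X,X)\le\E D_\lambda(X,X')$.
\end{lem}

\begin{proof}
The function $\lambda D_\lambda(x,x')+M(x)+M(x')$ is the uniform limit, as $\beta\to\infty$, of
\[
 F(x,x')=\frac1\beta\ln\sum_{a,b}\exp\beta\big(\scal x{n_a}-h_a+\scal{x'}{n_b}-h_b-\lambda\scal{n_a}{n_b}\big).
\]
By the usual Gaussian interpolation, $\frac{\dd}{\dd\varrho}\E F(X,X')=\E\sum_i\partial_{x_i}\partial_{x_i'}F(X,X')$, and it suffices to show that this is not positive. Let $\pi_{ab}$ be the terms of the above sum, normalized to have total mass one, and let $\Delta=\scal{n_a-n_{a'}}{n_b-n_{b'}}$. Exchanging $b$ and $b'$ changes the sign of $\Delta$, and $\pi_{ab'}\pi_{a'b}=e^{\beta\lambda\Delta}\pi_{ab}\pi_{a'b'}$. Therefore
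\[
 \sum_i\partial_{x_i}\partial_{x_i'}F=\frac\beta2\sum_{a,b,a',b'}\pi_{ab}\pi_{a'b'}\Delta=\frac\beta4\sum_{a,b,a',b'}\pi_{ab}\pi_{a'b'}\Delta\big(1-e^{\beta\lambda\Delta}\big)\le0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:pos}
For all $C,\e>0$ there is $H_0$ with the following property. If $H\ge H_0$, the polyhedron satisfies $\E M(X)+\max_ah_a\le H$, and $X,X'$ have correlation at least $1-C/H^2$, then $\E\scal{V(X)}{V(X')}_-\le14\e$.
\end{lem}

\begin{proof}
We assume $H\ge1$. If $X,X'$ have correlation $\varrho$, then $e_{a(X')}(X)=M(X)-M(X')+\scal{X'-X}{V(X')}$, and so
\begin{equation}\label{eq:def}
 \E\,e_{a(X')}(X)=(1-\varrho)\,\E\scal X{V(X)}=(1-\varrho)\,\E\big(M(X)+h_{a(X)}\big)\le(1-\varrho)H.
\end{equation}
For $\tau\in[0,1]$ let $q(\tau)=\E\scal{V(X)}{V(X')}$, where the correlation is $1-\tau$.

\emph{Step 1.} Let $X',X''$ be conditionally independent given $X$, each having correlation $\sqrt{1-\tau}$ with $X$. Their mutual correlation is $1-\tau$, so $q(\tau)=\E|\E(V(X')|X)|^2\in[0,1]$. Taking $a=a(X')$, $b=a(X'')$ in the definition of $D_\lambda(X,X)$ and averaging, we get
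\[
 D_\lambda(X,X)\ge-\big|\E(V(X')|X)\big|^2-\frac2\lambda\E\big(e_{a(X')}(X)\,\big|\,X\big).
\]
The right hand side is not positive. Thus, by \eqref{eq:def},
\begin{equation}\label{eq:step1}
 \E D_\lambda(X,X)_-\le q(\tau)+2\tau H/\lambda .
\end{equation}

\emph{Step 2.} We show that for $\tau\in(0,1]$
\begin{equation}\label{eq:step2}
 \E D_\lambda(X,X)\le-q(\tau)+8\e+8k\,(\lambda^2/\tau)^{1/4},
\end{equation}
where $k$ depends only on $\e$ and $\lambda H$. Let $\mathcal V(x)=\{n_a:e_a(x)\le2\lambda\}$.

We first bound the Gaussian width of $\mathcal V(X)$ by the rotation argument of \cite{CDD13}; see \cite{O26} for sharp estimates of this kind. Let $W$ be an independent standard Gaussian vector and $\sin\vartheta=1/H$, $\cos\vartheta\ge0$. For $v\in\mathcal V(X)$,
\[
 \scal Wv\sin\vartheta\le M(X\cos\vartheta+W\sin\vartheta)-M(X)\cos\vartheta+2\lambda+(1-\cos\vartheta)\max_ah_a.
\]
As $1-\cos\vartheta\le H^{-2}$, this gives $\E\max_{v\in\mathcal V(X)}\scal Wv\le1+2\lambda H$. Sudakov's inequality \cite[Theorem 3.18]{LT91} says that a set of Gaussian width $\omega$ contains an $\e$-net with at most $\exp(c\,\omega^2/\e^2)$ points, where $c$ is universal. By Markov's inequality, with probability at least $1-\e$ the set $\mathcal V(X)$ contains an $\e$-net with at most $k=k(\e,\lambda H)$ points.

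Now write $X=Y+\sqrt\tau Z$ and $X'=Y+\sqrt\tau Z'$, where $Y\sim N(0,(1-\tau)\mathrm{Id})$ and the standard Gaussian vectors $Z,Z'$ are independent. For a unit vector $v$ and $s>0$,
\[
 \max_{w,w'\in\mathcal V(X')}\scal v{w-w'}\le\frac{M(X'+sv)+M(X'-sv)-2M(X')+4\lambda}s .
\]
Since $M$ is $1$-Lipschitz, the second directional derivatives of $y\mapsto\E M(y+\sqrt\tau Z')$ are at most $\tau^{-1/2}$. Hence, given $(Y,Z)$, the left hand side has expectation at most $\min_s(s\tau^{-1/2}+4\lambda/s)=4(\lambda^2/\tau)^{1/4}$. Applying this to the points of the net, we find that
\[
 \Omega=\max\big\{\scal v{w-w'}:v\in\mathcal V(X),\ w,w'\in\mathcal V(X')\big\}\le2
\]
satisfies $\E\Omega\le4\e+4k(\lambda^2/\tau)^{1/4}$. Let $\Omega'$ be the same quantity with $X$ and $X'$ exchanged.

Since $D_\lambda\ge-1$, the maximum defining $D_\lambda(X,X')$ is attained at some $n_a\in\mathcal V(X)$, $n_b\in\mathcal V(X')$. Thus $D_\lambda(X,X')\le-\scal{V(X)}{V(X')}+\Omega+\Omega'$, and \eqref{eq:step2} follows from Lemma \ref{lem:comp}.

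\emph{Step 3.} Let $J=\lceil1/\e\rceil$. We choose numbers $C=C_0\le C_1\le\dots\le C_J$ and put $\tau_j=C_j/H^2$, $\lambda_j=C_j/(\e H)$. Neither $\lambda_jH$ nor $\lambda_j^2/\tau_{j+1}$ depends on $H$. Hence the $C_j$ can be chosen successively, depending only on $C$ and $\e$, so that the last term of \eqref{eq:step2} is at most $2\e$ for $(\lambda,\tau)=(\lambda_j,\tau_{j+1})$.

Let $H^2\ge C_J$. There is $j<J$ with $q(\tau_j)-q(\tau_{j+1})\le\e$. Adding \eqref{eq:step1} at $\tau_j$ to \eqref{eq:step2} at $\tau_{j+1}$ yields $\E D_{\lambda_j}(X,X)_+\le13\e$. Finally, for $X,X'$ as in the statement,
\[
 \scal{V(X)}{V(X')}_-\le D_{\lambda_j}(X,X)_++e_{a(X')}(X)/\lambda_j,
\]
and the last term has mean at most $\e$ by \eqref{eq:def}.
\end{proof}

\begin{prop}\label{prop:key}
Fix $C\ge1$. Suppose that $h_a\le H_a$ and $H/C\le H_a\le H$ for all $a$, and put
\[
 K_t=\{x:\scal x{n_a}\le h_a-t/H_a\text{ for all }a\}.
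\]
Then $\gamma(K_t)\ge\gamma(K_0)^{e^t}-o(1)$ as $H\to\infty$, uniformly in $t\in[0,C]$, in the dimension and in the data $(n_a,h_a,H_a)$.
\end{prop}

\begin{proof}
Consider any sequence of such data with $H\to\infty$. Let $u_H(t)=\gamma(K_t)$ and let $s_a(t)$ be the facet areas of $K_t$. By Lemma \ref{lem:basic}(a), for large $H$ and $t\ge0$,
\begin{equation}\label{eq:lip}
 -u_H'(t)=\sum_a\frac{s_a(t)}{H_a}\le2 .
\end{equation}
So we may assume that $u_H\to u$ uniformly on $[0,C]$. It is enough to prove that
\begin{equation}\label{eq:ode}
 u(t_1)-u(t_2)\le\int_{t_1}^{t_2}u\ln\frac1u\,\dd t\qquad\text{if }0\le t_1<t_2\le C,\ u(t_2)>0.
\end{equation}
Indeed, $e^{-t}\ln(1/u(t))$ is then non-increasing as long as $u>0$, which gives $u(t)\ge u(0)^{e^t}$ on $[0,C]$.

Fix $t\in[t_1,t_2]$. For $\tau\in(0,1)$ write $X=Y+\sqrt\tau Z$ and $X'=Y+\sqrt\tau Z'$ as in the previous proof. The random polyhedron $(K_t-Y)/\sqrt\tau$ has normals $n_a$. Denote its offsets by $k_a$, its facet areas by $w_a$ and its Gaussian measure by $U$. Thus $U=\Pp(X\in K_t|Y)>0$, and $\nabla_YU=-S/\sqrt\tau$ with $S=\sum_aw_an_a$. By the heat equation, $\frac{\dd}{\dd\tau}\E\,U\ln U=-\frac12\E|\nabla_YU|^2/U$. Also $u_H\ln u_H\le\E\,U\ln U\le0$. Hence for fixed $B>C$ and $H>B$,
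\begin{equation}\label{eq:ent}
 u_H(t)\ln\frac1{u_H(t)}\ge\int_{(BH)^{-2}}^{(B/H)^2}\E\frac{|S|^2}U\,\frac{\dd\tau}{2\tau}.
\end{equation}
From now on $\tau$ lies in this interval, whose measure with respect to $\dd\tau/2\tau$ is $2\ln B$.

Fix $R>B$. Call $a$ \emph{near} if $k_a\le R$, and let $w^*$ be the sum of $w_a$ over the remaining indices. Let $M$, $a(\cdot)$ and $V$ refer to $K_t$. For near $a$, Lemma \ref{lem:basic}(a) gives $w_a\le(1+R)\Pp(a(X)=a|Y)$. By Lemma \ref{lem:basic}(b),(c),
\begin{align*}
 |S|^2&\ge\sum_{a\text{ near}}w_a\scal S{n_a}-w^*\ge\sum_{a\text{ near}}w_a\Big(U\psi(k_a)-\sum_bw_b\scal{n_a}{n_b}_-\Big)-w^*\\
 &\ge U\sum_{a\text{ near}}w_a\psi(k_a)-(1+R)^2\mathcal E-(2+R)w^*,
\end{align*}
where $\mathcal E=\E(\scal{V(X)}{V(X')}_-|Y)$. Let $\psi_B=\min(\psi,B)$ and $\delta>0$. Using the last inequality on the event $\{U>\delta\}$ only, we obtain
\begin{equation}\label{eq:four}
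 \frac{|S|^2}U\ge\sum_aw_a\psi_B(k_a)-B\1_{\{U\le\delta\}}\sum_aw_a-\Big(B+\frac{2+R}\delta\Big)w^*-\frac{(1+R)^2}\delta\mathcal E.
\end{equation}
We estimate the four terms in reverse order.

The variance of $M(X)$ is at most $1$ and $\Pp(M(X)\le0)\ge u_H(t_2)$. So $\E M(X)\le u_H(t_2)^{-1/2}\le H$ for large $H$. Lemma \ref{lem:pos}, applied with $2H$, shows that $\E\mathcal E\to0$ uniformly in $t$ and $\tau$.

Given $X=x$, with $x$ in the facet $a$ of $K_t$, the variable $k_a=\scal Z{n_a}$ is Gaussian with mean $\sqrt\tau(h_a-t/H_a)$ and variance $1-\tau$. Integrating the joint density of $(X,Y)$ over this facet, we get for every bounded Borel function $\chi$
\begin{equation}\label{eq:palm}
 \E\,w_a\chi(k_a)=\sqrt\tau\,s_a(t)\,\E\chi\big(\sqrt\tau(h_a-t/H_a)+\sqrt{1-\tau}\,G\big).
\end{equation}
Together with \eqref{eq:lip} and $\sqrt\tau H\le B$, this gives $\E w^*\le2B\,\Pp(|G|>R-B)$.

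For fixed $Y$ and $\tau$ we have $-\partial_tU=\sum_aw_a/(\sqrt\tau H_a)\ge B^{-1}\sum_aw_a$. Therefore
\[
 \int_{t_1}^{t_2}\1_{\{U\le\delta\}}\sum_aw_a\,\dd t\le B\delta.
\]

For the first term we use \eqref{eq:palm}, the monotonicity of $\psi_B$, the assumption $h_a\le H_a$ and the substitution $v=\sqrt\tau H_a$. This yields
\[
 \int\E\sum_aw_a\psi_B(k_a)\frac{\dd\tau}{2\tau}\ge(c_B-o(1))\sum_a\frac{s_a(t)}{H_a},\qquad c_B=\int_{1/B}^{B/C}\E\psi_B(v+G)\,\dd v .
\]
As $B\to\infty$, the constant $c_B$ tends to $\int_0^\infty\E\psi(v+G)\,\dd v=\int_\R\psi\Phi=1$.

Insert \eqref{eq:four} into \eqref{eq:ent} and integrate over $t\in[t_1,t_2]$. Letting successively $H\to\infty$, $R\to\infty$, $\delta\to0$ and $B\to\infty$ gives \eqref{eq:ode}.
\end{proof}

\subsection{From balls to polyhedra}

It suffices to prove all our upper bounds for finite sets $A$. Indeed, for $s>0$ the set $\{\dist(\cdot,A)=s\}$ has no density points, so it is null. Hence $s\mapsto\mu(A_s)$ is continuous, and $\mu(A^k_s)\to\mu(A_s)$ if the finite sets $A^k$ increase to a dense subset of $A$. This settles the claim for \eqref{eq:power}. For the surface area, take a small $\e$ for which the difference quotient is close to its upper limit, take $k$ large, and apply the mean value theorem to $s\mapsto\mu(A^k_s)$ on $[r,r+\e]$. This changes the radius and the measure of the set arbitrarily little.

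Let then $A$ be finite and $d\ge2$. If $x\notin A$ has a unique nearest point $a\in A$, put
\[
 n(x)=\frac{a-x}{|a-x|},\qquad\ell(x)=\scal x{n(x)}+\frac dr .
\]
Let $\Sigma$ be the set of such $x$ with $|x-a|=r$. We use polar coordinates about $a$ in the Voronoi cell of $a$. They show that $\mu^+(\partial A_r)$ is the integral of the density over $\Sigma$. They also show that $(x,s)\mapsto x+sn(x)$ is injective on $\Sigma\times(0,r)$, preserves the nearest point and has Jacobian $(1-s/r)^{d-1}$.

Let $\nu$ be the Gaussian surface measure on $\Sigma$ and $\Lambda=d/r+d^{1/4}$. In the above coordinates the density of $\gamma$ with respect to $\dd\nu\,\dd s$ is
\begin{equation}\label{eq:jac}
 (1-s/r)^{d-1}e^{-s\scal x{n(x)}-s^2/2}=(1+o(1))\,e^{-s\ell(x)}\qquad\text{for }s=O(1/\Lambda).
\end{equation}
Put $T=\{x:||x|-\sqrt d|\le d^{1/4}\}$. Recall that the norm of a standard Gaussian vector has density at most $1$ and subgaussian tails around $\sqrt d$. The next lemma adapts the normal and radial estimates of Nazarov \cite{N03}.

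\begin{lem}\label{lem:tails}
For fixed $\e\in(0,1]$ and large $d$ we have, uniformly in $r$ and in finite sets $A$,
\[
 \nu\{\ell\le\e\Lambda\}\le3\e\Lambda,\qquad\nu\{\scal x{n(x)}\ge\Lambda/\e\}\le\frac{2\e\sqrt d}\Lambda+o(\Lambda).
\]
\end{lem}

\begin{proof}
The first bound follows by integrating \eqref{eq:jac} over $0<s<1/(\e\Lambda)$. Integrating instead over $0<s<1/(\Lambda+|x|)$ and using $\ell(x)\le\Lambda+|x|$, we get
\[
 \nu(\Sigma\setminus T)\le3\int_{||y|-\sqrt d|\ge d^{1/4}-1}(\Lambda+|y|+1)\,\dd\gamma(y)=o(\Lambda).
\]
Let $\Sigma'$ be the set of $x\in\Sigma\cap T$ with $\scal x{n(x)}\ge\Lambda/\e$. For $x\in\Sigma'$ the point $x+sx/|x|$ is at distance less than $r$ from $A$ whenever $0<s<2r\scal x{n(x)}/|x|$, and in particular for $0<s<\sqrt d$. So $\Sigma'$ meets each ray from the origin at most once. By radial projection, $\int_{\Sigma'}\scal x{n(x)}|x|^{-1}\dd\nu$ is at most the maximal density of the Gaussian norm, and thus at most $1$. Since $|x|\le2\sqrt d$ on $T$, the second bound follows.
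\end{proof}

Given $\tau>0$ and $Y\notin A$, define for $a\in A$
\begin{equation}\label{eq:data}
 \rho_a=|a-Y|,\qquad n_a=\frac{a-Y}{\rho_a},\qquad h_a=\frac{\rho_a^2+\tau d-r^2}{2\rho_a\sqrt\tau}.
\end{equation}
For every $X\in\R^d$ we then have the identity
\begin{equation}\label{eq:lin}
 \frac{|X-a|^2-r^2}{2\rho_a\sqrt\tau}=h_a-\frac{\scal{X-Y}{n_a}}{\sqrt\tau}+\frac{|X-Y|^2-\tau d}{2\rho_a\sqrt\tau}.
\end{equation}
For the random points $Y$ used below, almost surely no two of the $n_a$ are parallel.

\begin{proof}[Proof of Theorem \ref{thm:1}]
We begin with \eqref{eq:power}. Fix $\e\in(0,1)$ and put $r_1=re^{t/d}$. Let $\tau=(Hr/d)^2$, where $H\le\ln d$ tends to infinity so slowly that $\tau\sqrt d\to0$ in case (G) and $\sqrt\tau\int|\nabla f|\to0$ in case (S). Note that both $r\sqrt\tau$ and $r_1^2-r^2$ are $o(\tau d)$, while $\tau d=o(r^2)$.

Let $Y\sim N(0,(1-\tau)\mathrm{Id})$ in case (G) and $Y\sim\mu$ in case (S). With an independent standard Gaussian vector $Z$, put
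\[
 X=Y+\sqrt\tau Z,\qquad A^Y=\{a\in A:\rho_a^2\le r_1^2+(1+2\e)\tau d\}.
\]
We claim that the law of $X$ is within $o(1)$ of $\mu$ in total variation, and that
\begin{equation}\label{eq:witness}
 \Pp\big(X\in A_{r_1}\setminus(A^Y)_{r_1}\big)=o(1).
\end{equation}

In case (S) the pair $(X,Z)$ has density $f(x-\sqrt\tau z)$ with respect to $\dd x\,\dd\gamma(z)$. So its law is within $\sqrt\tau\int|\nabla f|$ of $\mu\otimes\gamma$. Under the product law, if $X\in A_{r_1}$ and $a$ is the point of $A$ nearest to $X$, then $|X-\sqrt\tau Z-a|^2\le r_1^2+O_P(r\sqrt\tau)+\tau|Z|^2$. This proves the claim.

In case (G) we have $X\sim\gamma$ and $Y=(1-\tau)X+\sqrt{\tau(1-\tau)}Z'$, with $Z'$ standard Gaussian and independent of $X$. Call $x\in A_{r_1}$ \emph{good} if some $a\in A$ satisfies
\[
 |x-a|\le r_1,\qquad|(1-\tau)x-a|^2\le r_1^2+\e\tau d,
\]
and \emph{bad} otherwise. If $X$ is good, then as before the corresponding point $a$ lies in $A^Y$ with probability $1-o(1)$. Suppose that $x\in T$ is bad and take $a\in A$ with $|x-a|\le r_1$. Then $2\scal x{a-x}>\e d-\tau|x|^2\ge\e d/2$, and so $|(1+s)x-a|\le r_1$ for $0\le s\le\e/4$. Hence every point $(1+s)x\in T$ with $(1+s)(1-\tau)\ge1$ is good. Thus on each ray the bad points of $T$ form a set of diameter at most $3\tau\sqrt d$. The measure of all bad points is at most $3\tau\sqrt d+\gamma(T^c)=o(1)$, and \eqref{eq:witness} follows.

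Let $t'=(1+2\e)(2\e+(1+2\e)t)$. We next show that, uniformly in $Y$,
\begin{equation}\label{eq:cond}
 \Pp\big(X\notin(A^Y)_{r_1}\,\big|\,Y\big)\ge\Pp\big(X\notin(A^Y)_r\,\big|\,Y\big)^{e^{t'}}-o(1).
\end{equation}
If $\rho_a<r/(1+\e)$ for some $a\in A^Y$, then the probability on the right is $o(1)$, because $|X-Y|=o_P(r)$. Otherwise, for large $d$ and all $a\in A^Y$,
\[
 h_a+\frac\e H\le(1+2\e)H,\qquad\frac{r_1^2-r^2}{2\rho_a\sqrt\tau}\le\frac{(1+2\e)t}H .
\]
For the first inequality we used that $h_a$ is increasing in $\rho_a$. The last term of \eqref{eq:lin} is $O_P(H/\sqrt d)$ uniformly in $a\in A^Y$, so with probability $1-o(1)$ its absolute value is less than $\e/H$ for all these $a$. On this event, $X\notin(A^Y)_r$ implies that $\scal Z{n_a}\le h_a+\e/H$ for all $a\in A^Y$. On the same event, the inequalities $\scal Z{n_a}\le h_a-(\e+(1+2\e)t)/H$, $a\in A^Y$, imply that $X\notin(A^Y)_{r_1}$. So \eqref{eq:cond} follows from Proposition \ref{prop:key} with $H_a=(1+2\e)H$.

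We average \eqref{eq:cond} over $Y$, using Jensen's inequality, the inclusion $A^Y\subset A$ and \eqref{eq:witness}. This gives \eqref{eq:power} with the exponent $e^{t'}$, and it remains to let $\e\to0$.

We turn to \eqref{eq:profile}. Fix $\delta>0$ and put $r_0=re^{-\delta/d}$, $w=r-r_0=(1+o(1))\delta r/d$. Then
\begin{equation}\label{eq:shell}
 \frac rd\,\mu^+(\partial A_r)\le\frac{e^{2\delta}}\delta\,\mu(A_r\setminus A_{r_0})+o(1).
\end{equation}
Indeed, in case (G) we have $\Lambda\sim d/r$ and $\sqrt d=o(\Lambda^2)$. By Lemma \ref{lem:tails} with $\e=1$, we have $\ell\le2\Lambda$ outside a set of $\nu$-measure $o(\Lambda)$, and we integrate \eqref{eq:jac} over $0<s<w$. In case (S) we integrate over $\Sigma$ the inequality
\[
 f(x)\le\frac1w\int_0^wf(x+sn(x))\,\dd s+\int_0^w|\nabla f(x+sn(x))|\,\dd s
\]
and use that the Jacobian is at least $e^{-\delta}$.

Passing to a subsequence, assume that $1-\mu(A_r)\to u$. By \eqref{eq:power} for the radius $r_0$, we have $\mu(A_r\setminus A_{r_0})\le u^{e^{-\delta}}-u+o(1)$. Inserting this into \eqref{eq:shell} and letting $\delta\to0$ gives $\limsup\frac rd\mu^+(\partial A_r)\le u\ln(1/u)$, which proves \eqref{eq:profile}.

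It remains to discuss the Poisson process. The function $s\mapsto\mu(A_s)$ is Lipschitz on $[r,2r]$, uniformly in $A$. For $\mu=\gamma$ and any $r$ this follows from \eqref{eq:nayar}. In case (S) it follows for large $d$ from \eqref{eq:profile}, applied to all radii in $[r,2r]$. Hence Fatou's lemma gives, for every random closed set $A$,
\begin{equation}\label{eq:fatou}
 \limsup_{\e\to0^+}\frac{\E\mu(A_{r+\e})-\E\mu(A_r)}\e\le\E\mu^+(\partial A_r).
\end{equation}
For the Poisson process $\E\mu(A_s)=1-(1-v)^{(s/r)^d}$. Since $I''\le-1$, we get
\[
 I(v)\le\frac rd\,\E\mu^+(\partial A_r)\le\E I(\mu(A_r))+o(1)\le I(v)-\frac12\E(\mu(A_r)-v)^2+o(1).
\]
Thus $\mu(A_r)\to v$ in probability. Moreover, the difference of the two sides of \eqref{eq:profile}, multiplied by $r/d$, is a nonnegative variable with mean $o(1)$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
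By scaling we may take $r=1$. Stationarity gives $v(s)=\E\gamma(A_s)$. Now apply \eqref{eq:fatou}, \eqref{eq:profile} and the concavity of $I$.
\end{proof}

\subsection{The radial problem}

Let $L:[0,\infty)\to(0,\infty)$ be a concave $C^1$ function with $L'>0$. We call $(\alpha,\beta)$ a \emph{tangent} if $\sigma\mapsto\alpha+\beta\sigma$ is the tangent line of $L$ at some point of $[0,\infty)$. Note that $\alpha\ge L(0)$ and $0<\beta\le L'(0)$. Infima over $(\alpha,\beta)$ are taken over all tangents.

\begin{prop}\label{prop:var}
Let $\xi=\xi(g,t)$ be a Lipschitz function on $\R^2$ such that $e^\xi$ is convex and $0\le\xi(g,t+s)-\xi(g,t)\le s$ for $s\ge0$. Suppose that $\xi$ is differentiable at $(g,0)$ for almost every $g$. Then
\[
 \mathcal J:=\int_\R\varphi(g)\,p(\xi)\inf_{(\alpha,\beta)}\big(\alpha\,\partial_t\xi+\beta\,\partial_g\xi\big)\Big|_{t=0}\dd g\le\sup_{\sigma\ge0}L(\sigma)\Theta(\sigma).
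\]
\end{prop}

In other words, it is enough to consider $\xi=c+\sigma g+t$.

\begin{proof}
Write $\xi(g)=\xi(g,0)$. For a Lipschitz function $\zeta$ on $\R$ put
\[
 \mathcal J_{\alpha,\beta}(\zeta)=\int_\R\varphi(g)\,p(\zeta(g))\,(\alpha+\beta\zeta'(g))\,\dd g .
\]
Call $\zeta$ \emph{simple} if $e^\zeta$ is convex and one of the following holds: either $\zeta$ is non-increasing on $\R$, or for some $g_1$ it is non-increasing on $(-\infty,g_1]$ and convex, non-decreasing and non-constant on $[g_1,\infty)$. In the first three steps we find, for every $\e>0$, a simple $\zeta$ such that
\begin{equation}\label{eq:simple}
 \mathcal J\le\mathcal J_{\alpha,\beta}(\zeta)+2\e\qquad\text{for all tangents }(\alpha,\beta).
\end{equation}

\emph{Step 1: discretization.} By the convexity of $e^\xi$ there is $g_0\in[-\infty,\infty]$ such that $\xi$ is non-increasing to the left of $g_0$ and has positive one-sided derivatives to the right of it. The integrand of $\mathcal J$ is at most $\varphi\,p(\xi)(\alpha+\beta\xi')$ for each tangent. So if $g_0=\infty$ we take $\zeta=\xi$. Assume that $g_0<\infty$.

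Let $N(m)=\inf_{(\alpha,\beta)}(\alpha m+\beta)$ for $m\ge0$. This function is concave and strictly increasing, and $N(m)=mL(1/m)$ for $m>0$. For almost every $g>g_0$ the integrand of $\mathcal J$ equals $\varphi\,p(\xi)\,\xi'N(m)$, where $m=\partial_t\xi/\partial_g\xi\in[0,1/\xi']$.

Choose a compact interval $[g_1,g_2]$, with $g_1=g_0$ if $g_0$ is finite, so that $(g_0,\infty)\setminus[g_1,g_2]$ contributes at most $\e$ to $\mathcal J$. Let $F:[y_-,y_+]\to[g_1,g_2]$ be the inverse of $\xi$. Regarding $m$ as a function of $y=\xi(g)$, we write the contribution of $[g_1,g_2]$ as
\begin{equation}\label{eq:right}
 \int_{y_-}^{y_+}p(y)\varphi(F(y))N(m(y))\,\dd y .
\end{equation}
The vector $(-m,1)$ is orthogonal to the gradient of the convex function $e^\xi$ at $(g,0)$. Hence $\xi(g-ms,0)\ge\xi(g-ms,s)-s\ge\xi(g)-s$ for $s\ge0$. As long as $\xi(g)-s>y_-$, this prevents $g-ms$ from reaching $g_1$. Consequently, for almost every $y$,
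\begin{equation}\label{eq:chord}
 F'(y)\ge m(y),\qquad F(y)-F(y')\ge m(y)(y-y')\quad\text{for }y_-\le y'\le y.
\end{equation}

A \emph{chain} consists of a partition $y_-=y_0<\dots<y_k=y_+$ and affine functions $F_1,\dots,F_k$ with positive slopes $m_i$, such that $F_1(y_-)\ge g_1$ and $F_j\ge F_i$ on $[y_{i-1},y_i]$ whenever $j>i$. Its \emph{value} is
\[
 \sum_i\int_{y_{i-1}}^{y_i}p(y)\varphi(F_i(y))N(m_i)\,\dd y .
\]
Given a partition, let $F_i$ pass through $(y_i,F(y_i))$ with slope
\[
 m_i=\min_{j<i}\frac{F(y_i)-F(y_j)}{y_i-y_j}.
\]
Then $F_i\ge F$ at $y_0,\dots,y_i$, with equality at $y_i$ and at some earlier node. So we obtain a chain. For $y\in(y_{i-1},y_i)$ we have $F_i(y)\in[F(y_{i-1}),F(y_i)]$ and, by \eqref{eq:chord},
\[
 m_i\ge\min\Big(m(y),\frac{F(y_i)-F(y)}{y_i-y}\Big)
\]
for almost every such $y$. We refine the partition and use $F'\ge m$ together with Fatou's lemma. This produces a chain whose value is smaller than \eqref{eq:right} by at most $\e$.

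\emph{Step 2: making the slopes decrease.} Suppose that $m_i\le m_{i+1}$ for some $i$, and take the largest such $i$. The function $\Delta=F_{i+1}-F_i$ is nonnegative and non-decreasing on $[y_{i-1},\infty)$. For $s\in[0,1]$, replace the two pieces by the single function $F^s=F_i+s\Delta$, of slope $m^s$, on $[y_{i-1},y_{i+1}]$. The result is a chain. Indeed, the conditions involving earlier pieces are preserved by convex combinations. The later $F_j$ have smaller slopes than $F_{i+1}$, so $F_j\ge F_{i+1}\ge F^s$ on $[y_{i-1},y_{i+1}]$.

We choose $s$ so that the value does not decrease. We may assume that $\Delta\not\equiv0$, and thus $\Delta(y_i)>0$. The function $\Psi(s,y)=\ln N(m^s)-F^s(y)^2/2$ is concave in $s$, and
\[
 \partial_s\Psi(s,y)=c(s)-F^s(y)\Delta(y),\qquad c(s)\ge0.
\]
For $y\ge y_{i-1}$ the product $F^s\Delta$ is not positive while $F^s<0$, and it is nonnegative and non-decreasing afterwards. Let $s$ maximize $\Psi(\cdot,y_i)$ on $[0,1]$. If $s>0$, then $\partial_s\Psi(s,y)\ge0$ at $y=y_i$, and hence on $[y_{i-1},y_i]$. If $s<1$, then $\partial_s\Psi(s,y)\le0$ at $y=y_i$, and hence on $[y_i,y_{i+1}]$. By concavity, $\Psi(s,\cdot)\ge\Psi(0,\cdot)$ on the first interval and $\Psi(s,\cdot)\ge\Psi(1,\cdot)$ on the second, as required. After finitely many such operations $m_1>m_2>\dots>m_k$.

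\emph{Step 3: removing the jumps.} For decreasing slopes, the ordering conditions in the definition of a chain are equivalent to $F_{i+1}(y_i)\ge F_i(y_i)$ for all $i$. Suppose that one of these inequalities is strict, and let $z>y_i$ be the point where $F_i=F_{i+1}$. We may move the node $y_i$ anywhere in $[y_{i-1},\min(z,y_{i+1})]$, deleting a piece if its interval degenerates, and we still have a chain. The derivative of the value with respect to the position $y$ of this node has the sign of
\[
 \ln\frac{N(m_i)}{N(m_{i+1})}+\frac{F_{i+1}(y)^2-F_i(y)^2}2 .
\]
This function is concave and positive at $z$, so on $(-\infty,z]$ its sign can only change from minus to plus. Hence the value is largest at one of the two extreme positions. There either a piece disappears, or the jump disappears and the other jumps are unchanged.

After finitely many moves the chain is a concave, increasing, piecewise affine function $\tilde F$ with $\tilde F(y_-)\ge g_1$. Extend its last piece to $+\infty$. Define $\zeta=\tilde F^{-1}$ on $[\tilde F(y_-),\infty)$, $\zeta=y_-$ between $g_0$ and $\tilde F(y_-)$, and $\zeta=\xi$ to the left of $g_0$. This function is simple. Since $N(\tilde F')\le\alpha\tilde F'+\beta$, and since the flat part and the extension contribute nonnegative amounts to $\mathcal J_{\alpha,\beta}(\zeta)$, we obtain \eqref{eq:simple}.

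\emph{Step 4: passing to an affine function.} Let $Q(y)=1-e^{-e^y}$, so that $Q'=p$. Integration by parts gives
\[
 \mathcal J_{\alpha,\beta}(\zeta)=\int_\R\varphi(g)\big(\alpha p(\zeta(g))+\beta gQ(\zeta(g))\big)\dd g .
\]
The derivative of $\alpha p(y)+\beta gQ(y)$ in $y$ is $\alpha p(y)(1+\vartheta g-e^y)$, where $\vartheta=\beta/\alpha>0$. Therefore $\mathcal J_{\alpha,\beta}(\zeta)\le\mathcal J_{\alpha,\beta}(l)$ for every affine function $l(g)=c+\sigma g$ such that
\begin{equation}\label{eq:between}
 e^{l(g)}\text{ lies between }e^{\zeta(g)}\text{ and }1+\vartheta g\text{ for all }g\in\R .
\end{equation}
We check that for each $\vartheta>0$ such an $l$ exists, with $0\le\sigma\le\mathrm{Lip}(\zeta)$.

If $\zeta$ is non-increasing, take $l$ constant, equal to the value of $\zeta$ at the unique point where $e^\zeta=1+\vartheta g$. Otherwise $\{e^\zeta<1+\vartheta g\}$ is a bounded open interval, possibly empty. If it is empty, the convex function $\zeta(\max(g,g_1))\le\zeta(g)$ dominates the concave function $\ln(1+\vartheta g)$, and we take a line separating the two. If it is not empty, let $l$ be the chord of $\zeta$ over this interval. It is also a chord of $\ln(1+\vartheta g)$. So its slope is positive, and $e^l\le1+\vartheta g$ inside the interval, with the reverse inequality outside. The function $\zeta-l$ is strictly decreasing up to $g_1$, is convex afterwards, and vanishes at both endpoints. Hence $\zeta\le l$ inside and $\zeta\ge l$ outside. This gives \eqref{eq:between}.

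Let $\mathcal K$ be the compact convex set of affine functions with $|c|\le|\zeta(0)|$ and $0\le\sigma\le\mathrm{Lip}(\zeta)$. To an element of $\mathcal K$ with slope $\sigma$ assign the set of all $l\in\mathcal K$ which satisfy \eqref{eq:between} for the tangent of $L$ at $\sigma$. This set is not empty, since \eqref{eq:between} at $g=0$ forces $|c|\le|\zeta(0)|$. It is convex, since \eqref{eq:between} confines each $l(g)$ to an interval. The correspondence has a closed graph. By Kakutani's fixed point theorem, some $l(g)=c+\sigma g$ satisfies \eqref{eq:between} for the tangent $(\alpha,\beta)$ at its own slope. For this tangent
\[
 \mathcal J-2\e\le\mathcal J_{\alpha,\beta}(\zeta)\le\mathcal J_{\alpha,\beta}(l)=L(\sigma)\,\E\,p(c+\sigma G)\le L(\sigma)\Theta(\sigma).\qedhere
\]
\end{proof}

\subsection{Large radii}

\begin{proof}[Proof of Theorem \ref{thm:2}]
It suffices to consider sequences along which $d^{3/4}/r\to\kappa\in[0,\infty]$. If $\kappa=\infty$, the assertion follows from Theorem \ref{thm:1}, with $v=1-1/e$ for the lower bound, and from \eqref{eq:Pi}. Let $\kappa<\infty$. Then
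\[
 d^{-1/4}\Pi(d,r)\to\mathcal M:=\max_{\sigma\ge0}L_0(\sigma)\Theta(\sigma),\qquad L_0(\sigma)=\frac\kappa2+\sqrt{\frac{\kappa^2}4+\sqrt2\,\sigma}.
\]

\emph{The upper bound.} Let $A$ be finite and fix $\e,\delta\in(0,1)$. By Lemma \ref{lem:tails} there is $C=C(\e,\kappa)$ such that the set $E=\{x\in\Sigma:2/C\le d^{-1/4}\ell(x)\le C/2\}$ satisfies $\nu(\Sigma\setminus E)\le(5\e+o(1))\Lambda$. By \eqref{eq:jac}, the set
\[
 \mathcal T=\{x+sn(x):x\in E,\ 0<s<\delta d^{-1/4}\}
\]
has measure $\gamma(\mathcal T)\ge(1-o(1))e^{-C\delta}\delta d^{-1/4}\nu(E)$. We shall prove that
\begin{equation}\label{eq:goal}
 \limsup_{d\to\infty}\gamma(\mathcal T)\le\delta\mathcal M.
\end{equation}
Letting $\delta\to0$ and then $\e\to0$ will give the upper bound. In proving \eqref{eq:goal} we may assume that $\gamma(\mathcal T)$ converges.

Put $H=\ln d$ and $\sqrt\tau=Hd^{-1/4}$. We represent a standard Gaussian vector as
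\[
 X=\Big(1+\frac{G_d}{\sqrt{2d}}\Big)Y+\sqrt\tau Z .
\]
Here $Y,Z,G_d$ are independent, $Y$ is uniform on the sphere of radius $\sqrt{(1-\tau)d}$, $Z$ is standard Gaussian, and $G_d$ has the law of $\sqrt2(|Z|-\sqrt d)$. Thus $G_d\to G$ in distribution. We use the notation \eqref{eq:data} and put $\eta_a=\kappa+d^{-1/4}\scal Y{n_a}$. The vector $W=X-Y$ satisfies
\[
 |W|^2=\tau d+O_P(H^2),\qquad\scal YW=O_P(\sqrt d),\qquad\scal ZW=(1+o_P(1))Hd^{3/4}.
\]
Hence \eqref{eq:lin} becomes
\begin{equation}\label{eq:lin2}
 d^{1/4}\,\frac{|X-a|^2-r^2}{2\rho_a}=H\big(h_a-\scal Z{n_a}\big)-\frac{\eta_a-\kappa}{\sqrt2}G_d+o_P(1),
\end{equation}
uniformly over all $a$ with $\rho_a\ge r/2$.

Consider the event $X\in\mathcal T$. Let $a$ be the point of $A$ nearest to $X$, and let $n=n(X)$. Given $X$, the vector $Z$ has law $N(\sqrt\tau X,(1-\tau)\mathrm{Id})$. So $\scal Zn=Hd^{-1/4}\scal Xn+O_P(1)$, and therefore $\scal Wn=O_P(1)$. From $\rho_an_a=|X-a|\,n+W$ we now get
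\[
 \rho_a=(1+o_P(1))r,\qquad\eta_a=d^{-1/4}\ell(X)+o_P(1),\qquad\scal Z{n_a}=H(\eta_a+o_P(1)).
\]
By \eqref{eq:lin2}, also $h_a=H(\eta_a+o_P(1))$. Consequently, if $\omega_d\to0$ slowly enough and
\[
 A^Y=\big\{a\in A:\ |\rho_a/r-1|\le\omega_d,\ \ 1/C\le\eta_a\le C,\ \ h_a\le(1+\omega_d)H\eta_a\big\},
\]
then
\begin{equation}\label{eq:local}
 \gamma(\mathcal T)\le\Pp\big(r-\delta d^{-1/4}<\dist(X,A^Y)\le r\big)+o(1).
\end{equation}

Define a function on $\R^3$ by
\[
 u_Y(g,t,\theta)=\gamma\Big\{z:\ \scal z{n_a}\le h_a-\frac1H\Big(\frac{\eta_a-\kappa}{\sqrt2}\,g+\frac t{\eta_a}+\theta\Big)\text{ for all }a\in A^Y\Big\}.
\]
It is log-concave by Pr\'ekopa's theorem. By Lemma \ref{lem:basic}(a), on each compact set its Lipschitz constant is bounded uniformly in $Y$ and in large $d$. Thus \eqref{eq:lin2} and \eqref{eq:local} give
\[
 \gamma(\mathcal T)\le\E\big(u_Y(G_d,0,-\delta)-u_Y(G_d,0,0)\big)+o(1).
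\]
For each $d$ fix a value of $Y$ for which the conditional expectation is at least the full one and no two $n_a$ are parallel. Along a subsequence, $u_Y$ converges locally uniformly to a log-concave function $u$, and
\begin{equation}\label{eq:limit}
 \lim\gamma(\mathcal T)\le\E\big(u(G,0,-\delta)-u(G,0,0)\big).
\end{equation}

The function $u$ has two further properties. First, Proposition \ref{prop:key} with $H_a=(1+\omega_d+1/H)H\eta_a$ gives $u(g,t+s,\theta)\ge u(g,t,\theta)^{e^s}$ for $s\ge0$. Second, by inclusion of polyhedra, $u$ is non-increasing in every direction $(g',t',\theta')$ such that
\begin{equation}\label{eq:dir}
 \frac{\eta(\eta-\kappa)}{\sqrt2}\,g'+t'+\eta\,\theta'\ge0\qquad\text{for all }\eta\in[1/C,C].
\end{equation}
Together they show that for some constant $C'$ and all $z,z'\in\R^3$,
\[
 u(z+z')\ge u\big(z+(0,C'|z'|,0)\big)\ge u(z)^{\exp(C'|z'|)}.
\]
If $u\equiv0$ or $u\equiv1$, then \eqref{eq:goal} is clear. Otherwise $0<u<1$ everywhere and $\xi=\ln\ln(1/u)$ is Lipschitz. Moreover $e^\xi$ is convex, and $\xi$ is non-decreasing and $1$-Lipschitz in $t$.

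Let $L(\sigma)=L_0(\sigma+\e')$ with $\e'>0$. The graph of $L_0$ is a part of the upper boundary of the convex region $\{(\sigma,\eta):\sqrt2\sigma\ge\eta(\eta-\kappa)\}$. So every tangent $(\alpha,\beta)$ of $L$ satisfies $\eta\le\alpha+\beta\eta(\eta-\kappa)/\sqrt2$ for all $\eta$. This is \eqref{eq:dir} for the direction $(\beta,\alpha,-1)$. Hence $\partial_\theta\xi\le\alpha\partial_t\xi+\beta\partial_g\xi$ wherever $\xi$ is differentiable. By the theorems of Rademacher and Fubini, for almost every $(t,\theta)$ Proposition \ref{prop:var} applies to $\xi(\cdot,t+\cdot,\theta)$, and it gives
\[
 -\E\,\partial_\theta u(G,t,\theta)=\int_\R\varphi(g)\,p(\xi)\,\partial_\theta\xi\,\dd g\le\sup_\sigma L(\sigma)\Theta(\sigma)\le\mathcal M+\sqrt{\e'}.
\]
We integrate over $\theta\in[-\delta,0]$ and let $t\to0$ and $\e'\to0$. In view of \eqref{eq:limit}, this proves \eqref{eq:goal}.

\emph{The lower bound.} We use Nazarov's construction \cite{N03}, with balls in place of halfspaces. Fix $\sigma>0$ and $c\in\R$. Let $b$ be the positive root of $b(b-d/r)=\sigma\sqrt{2d}$, so that $b\sim L_0(\sigma)d^{1/4}$. Let $A$ be a uniform Poisson process of total intensity $\lambda$ on the centred sphere of radius $R=(r^2+2rb-d)^{1/2}\sim r$. A point of norm $\rho$ lies in $A_s$ with probability $1-\exp(-e^{y(\rho,s)})$, where
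\[
 e^{y(\rho,s)}=\lambda\,\Pp(\Xi\ge q),\qquad q=q(\rho,s)=\frac{\rho^2+R^2-s^2}{2\rho R},
\]
and $\Xi$ is a coordinate of a uniform point of the unit sphere. Choose $\lambda$ so that $y(\sqrt d,r)=c$.

For $s=r$ and $\rho=\sqrt d+O(1)$ we have $q\sim b/\sqrt d$. In particular $q\to0$ and $dq^2\to\infty$. The density of $\Xi$ is proportional to $(1-x^2)^{(d-3)/2}$, so the substitution $x=q+x'/(dq)$ and dominated convergence give
\[
 -\frac{\dd}{\dd q}\ln\Pp(\Xi\ge q)\sim dq\sim b\sqrt d .
\]
Since $\partial_sq=-r/(\rho R)$ and $\partial_\rho q=1/R-q/\rho$, it follows that
\[
 \partial_sy\sim b,\qquad\partial_\rho y=\frac{b(b-d/r)}{\sqrt d}+o(1)=\sqrt2\,\sigma+o(1).
\]
Thus $y(|X|,r)\to c+\sigma G$ in distribution for a standard Gaussian vector $X$. By \eqref{eq:fatou} and Fatou's lemma, for each fixed $B>0$,
\[
 \Gamma(d,r)\ge\E\gamma^+(\partial A_r)\ge\E\Big(p(y(|X|,r))\,\partial_sy(|X|,r)\,\1_{\{||X|-\sqrt d|\le B\}}\Big).
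\]
Letting $d\to\infty$ and then $B\to\infty$, we obtain $\liminf d^{-1/4}\Gamma(d,r)\ge L_0(\sigma)\,\E\,p(c+\sigma G)$. The supremum of the right hand side over $c$ and $\sigma>0$ is $\mathcal M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
As observed in \cite{Nay21}, the complement of an open convex set $K$ is a union of closed halfspaces and hence is $r$-parallel for every $r$. Its upper surface area is the integral of the Gaussian density over $\partial K$. So Theorem \ref{thm:2} with $r=d$, together with \eqref{eq:Pi}, gives the upper bound.

For the lower bound take the union of the halfspaces $\{x:\scal xw\ge b\}$, where $b^2=\sigma\sqrt{2d}$ and $w$ runs over a uniform Poisson process on the unit sphere. Its complement is open and convex. The $s$-neighbourhood of this union is described by the formula from the last proof, with $q=(b-s)/\rho$. At $s=0$ we again have $\partial_sy\sim b$ and $\partial_\rho y\to\sqrt2\sigma$, and the same computation gives the lower bound $(c_0-o(1))d^{1/4}$.
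\end{proof}

\begin{thebibliography}{99}

\bibitem{B93} K. Ball, The reverse isoperimetric problem for Gaussian measure, \emph{Discrete Comput. Geom.} 10 (1993), 411--420.

\bibitem{CDD13} S. Chatterjee, A. Dembo, J. Ding, On level sets of Gaussian fields, arXiv preprint, 2013.

\bibitem{FM14} M. Fradelizi, A. Marsiglietti, On the analogue of the concavity of entropy power in the Brunn--Minkowski theory, \emph{Adv. in Appl. Math.} 57 (2014), 1--20.

\bibitem{IX26} P. Ivanisvili, X. Xie, Grokability in five inequalities, arXiv:2605.05193.

\bibitem{J20} V. Jog, Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications, arXiv:2006.09568.

\bibitem{K51} M. Kneser, \"Uber den Rand von Parallelk\"orpern, \emph{Math. Nachr.} 5 (1951), 241--251.

\bibitem{LT91} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{NP25} S. Nadimpalli, C. Pascale, On the maximal Gaussian perimeter of convex sets, revisited, arXiv:2508.20079.

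\bibitem{Nay21} P. Nayar, Reverse isoperimetric inequalities for parallel sets, arXiv preprint, 2021.

\bibitem{N03} F. Nazarov, On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure, in: \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 169--187.

\bibitem{O26} H. Ota, Sharp bounds for near-maximizers of Gaussian processes, arXiv:2611.16233.

\bibitem{P07} D. Panchenko, A note on Talagrand's positivity principle, arXiv:0708.2453.

\bibitem{PPZ99} R. Paturi, P. Pudl\'ak, F. Zane, Satisfiability coding lemma, \emph{Chicago J. Theoret. Comput. Sci.}, 1999.

\bibitem{R19} M. Rai\v c, A multivariate Berry--Esseen theorem with explicit constants, \emph{Bernoulli} 25 (2019), 2824--2853.

\bibitem{ST13} D. Scheder, L.-Y. Tan, On the average sensitivity and density of $k$-CNF formulas, in: \emph{Proceedings of APPROX--RANDOM}, Springer, 2013.

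\bibitem{S76} L. L. Stach\'o, On the volume function of parallel sets, \emph{Acta Sci. Math. (Szeged)} 38 (1976), 365--374.

\end{thebibliography}

\end{document}
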